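# Quasi-Polynomial Synthesis of Finite-State Machines with Nearly Optimal Error on Independent Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $f$ be an arbitrary function on strings of length $\ell$ whose letters are drawn independently from known distributions, and let $\mathrm{opt}_q$ be the least error with which a machine having $q$ states at each position can imitate $f$. From the values of $f$ on strings that the algorithm selects in advance, we synthesize a deterministic machine whose error, with probability at least $9/10$, is at most $(1+\gamma)\,\mathrm{opt}_q+\varepsilon$. It has at most $\lceil q\ln(8\ell/\varepsilon)\rceil^k$ states at each position, where the parameter $k$ trades size against running time. For fixed $\gamma$ and $k=\lceil\log_2\ell\rceil$, the time and the size are quasi-polynomial. For fixed $\gamma$ and $k$, the size is polynomial and the exponent of the running time is $O(\ell^{1/k})$.

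**Index Terms**—Agnostic learning, finite-state machines, linear programming, membership queries, state merging, synthesis.

## I. Introduction

Biermann and Feldman [4] build a machine from a sample by identifying prefixes whose short continuations, or tails, behave alike. Varying the length of the tails exchanges accuracy for simplicity. Their analysis shows when a finite-state behavior is recovered exactly. It leaves open how good the exchange is when the behavior has no small exact realization. In this paper we compare the synthesized machine with the *best* machine of a prescribed size, and we assume nothing about the behavior.

The inputs are strings of length $\ell$ with independent letters of known distribution, and the algorithm chooses its own sample. Suppose that some machine with $b$ bits of memory has error $\eta$. For fixed $\gamma>0$, our randomized algorithm takes time quasi-polynomial in $2^b$, $\ell$, $1/\varepsilon$ and the alphabet sizes. It finds a deterministic machine with error at most $(1+\gamma)\eta+\varepsilon$ that uses
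$$O\big((b+\log\log(8\ell/\varepsilon))\log\ell\big)$$
bits of memory. Thus nearly the best accuracy available with a given memory can be reached by a general procedure, with roughly a factor $\log\ell$ more memory.

Some control over the sample appears to be necessary. For arbitrary samples it is NP-hard to approximate the smallest consistent machine within any polynomial [13]. Uniformly random examples do not permit polynomial-time learning if local pseudorandom generators of polynomial stretch exist [6], although they suffice for random machines [5].

With queries, Angluin [1] identifies finite-state behaviors exactly, and Ron and Rubinfeld [14] tolerate random persistent errors. The closest result to ours is that of Gopalan, Klivans, and Meka [8]. They construct a deterministic machine whenever the tails at each position fall into few clusters of small radius, and their error bound is proportional to $\ell$ times that radius. A competitive guarantee is known for matrix product states [2], but the output there is a linear representation, which need not have a small set of states. Karchmer [11] obtains agnostic query algorithms for certain circuit classes, with savings over exponential time. For unrestricted $q$, we know of no earlier quasi-polynomial algorithm that returns a deterministic machine with error $O(\mathrm{opt}_q)+\varepsilon$.

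The difficulty is that states must be merged at every position, and the small biases introduced by successive merges can reinforce one another. We impose linear conditions on the merges that prevent this. We then show that these conditions can be met using only averaged tails with short descriptions.

Several ingredients are borrowed. Approximating the center of a cluster by the mean of a few members is due to Inaba, Katoh, and Imai [10]. The use of symmetry to control accumulated drift in Hilbert space is in the spirit of Ball's Markov type [3]. The indexing of positions follows Fenwick [7], and the rounding uses correlated sampling [9], [12].

Section II defines the machines and bounds their error. Section III proves that a linear program finds one that competes with the optimum. Section IV treats complete samples, other input distributions, and the dependence on $\gamma$.

## II. The Machine $M_\pi^{(k)}$

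Let $X$ and $Y$ be finite alphabets, let $\ell\ge2$, and let $f:X^\ell\to Y$. The random input $x=x_1\cdots x_\ell$ has independent letters with known rational distributions. We write $x_{(a,b]}=x_{a+1}\cdots x_b$.

A *machine of width $q$* has one initial state, at most $q$ states at each position $1,\dots,\ell$, a deterministic next-state function for each position, and an output for each final state. Every ordinary $q$-state machine gives such a machine. Conversely, a machine of width $q$ can be regarded as an ordinary machine with at most $\ell q+1$ states. The *error* of $M$ is $\Pr[M(x)\ne f(x)]$, and $\mathrm{opt}_q$ is the least error of a machine of width $q$.

We identify the elements of $Y$ with the unit coordinate vectors of $\mathbb R^Y$. For functions $g,g':X^{\ell-i}\to\mathbb R^Y$, put
$$\langle g,g'\rangle=\mathbb E\,[g(x_{(i,\ell]})\cdot g'(x_{(i,\ell]})].$$
The *tail* of $g$ after $u$ is $g_u(v)=g(uv)$. Independence of the letters gives
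$$\mathbb E\,\|g_{x_{(i,j]}}\|^2=\|g\|^2. \tag{1}$$
Every tail of $f$ has norm $1$, and two averages of tails are at squared distance at most $2$.

Fix $0<\gamma,\varepsilon<1$ and an integer $1\le k\le\lceil\log_2\ell\rceil$. Set
$$r=\lceil\ell^{1/k}\rceil,\qquad \kappa=\lceil12/\gamma\rceil,\qquad s=\kappa^2,\qquad t=2krs,\qquad n=\frac{q\ell|X||Y|}{\gamma\varepsilon}.$$
In running times we suppress a polynomial in the bit length of the letter probabilities, and we allow exact draws from explicitly given distributions.

For $i\ge1$, let $p(i)$ be obtained by setting the lowest nonzero base-$r$ digit of $i$ to zero. The *chain* of $i$ is $i,p(i),p(p(i)),\dots,0$. For $i\le r^k$ it has at most $k$ nonzero members. Subtracting one from $i$ leaves the digits above its lowest nonzero digit unchanged, so $p(i)$ belongs to the chain of $i-1$.

For each $1\le i\le\ell$, let $A_i$ be an $m\times m$ array of strings of length $i-p(i)$. The arrays will be chosen in Section III. The possible states of our machine are called *labels*, and each label $\lambda$ carries an averaged tail $z(\lambda)$.

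There is one label at position $0$, and its tail is $f$. A label at $i\ge1$ is a triple $\lambda=(c,\sigma,T)$. Here $c$ is a label at $p(i)$, called the *parent*, $\sigma\in\{1,\dots,q\}$ is a *tag*, and $T$ is a $t$-tuple of strings from $A_i$. Its tail is
$$z(\lambda)=\frac1t\sum_{u\in T}z(c)_u. \tag{2}$$
There are at most $(qm^{2t})^k$ labels at each position.

An *arrival* at $i$ is a pair $\alpha=(\lambda,a)$, where $\lambda$ is a label at $i-1$ and $a\in X$. Its tail is $w(\alpha)=z(\lambda)_a$. Its *context* is the ancestor of $\lambda$ at $p(i)$, which may be $\lambda$ itself. A *junction* at $i$ is a tuple $(\alpha_1,\dots,\alpha_s,\lambda')$, in which the arrivals have a common context and $\lambda'$ is a label at $i$ whose parent is that context.

A *flow* $\pi$ consists of a probability distribution $\pi_i$ on the junctions at each position $i\ge1$, together with numbers $\omega(\lambda)\ge0$ for the labels, subject to three linear conditions.

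*Condition 1:* The distribution $\pi_i$ is invariant under permutations of $\alpha_1,\dots,\alpha_s$.

*Condition 2:* The law of $\alpha_1$ under $\pi_i$ is the product of the law of $\lambda'$ under $\pi_{i-1}$ and the law of $x_i$. For $i=1$, the first factor is concentrated on the label at $0$.

*Condition 3:* For all $\alpha$ and $\lambda$,
$$\pi_i(\alpha_1=\alpha,\ \lambda'=\lambda)\le\pi_i(\alpha_1=\alpha)\,\omega(\lambda).$$
Moreover, $\omega$ sums to $q$ over the labels at $i$ that have any given parent.

The randomized machine $M_\pi^{(k)}$ moves from $\lambda$, on reading $a$ at position $i$, to a label drawn from $\pi_i(\lambda'\mid\alpha_1=(\lambda,a))$. At a final label $\lambda$ it outputs an element of $Y$ nearest to $z(\lambda)$. By Condition 2 and induction, its arrival and its label at $i$ have the joint law of $(\alpha_1,\lambda')$ under $\pi_i$.

For a junction write $w_j=w(\alpha_j)$ and $z'=z(\lambda')$. A bar denotes the average over $j=1,\dots,s$. With expectations under $\pi_i$, define
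$$v_i=\mathbb E\|w_1-\bar w\|^2,\qquad J_i=\mathbb E\|\bar w-z'\|^2,$$
$$d_i(\alpha)=\mathbb E[w_2-z'\mid\alpha_1=\alpha],\qquad \rho_i=\mathbb E\|d_i(\alpha_1)\|^2.$$
Thus $v_i$ is the loss from merging the arrivals, $J_i$ is the loss from replacing their mean by a label, and $\rho_i$ measures the systematic part of this replacement. Finally put
$$\tau=\mathbb E_{\pi_\ell}\min_{y\in Y}\|z'-y\|^2,\qquad C(\pi)=\tau+\sum_{i=1}^\ell(v_i+\kappa J_i).$$

*Theorem 1:* For every flow $\pi$,
$$2\Pr[M_\pi^{(k)}(x)\ne f(x)]\le\Big(1+\frac4{\kappa-1}\Big)C(\pi)+3\kappa\sum_{i=1}^\ell\sqrt{\rho_i}.$$

*Proof:* Let $\lambda_i$ be the label of the machine at $i$. Define the true mean tail of a label and its bias by
$$h(\lambda)=\mathbb E[f_{x_1\cdots x_i}\mid\lambda_i=\lambda],\qquad b(\lambda)=h(\lambda)-z(\lambda).$$
We follow the potential
$$\Psi_i=1-\mathbb E\|h(\lambda_i)\|^2+\kappa\,\mathbb E\|b(\lambda_i)\|^2,$$
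which satisfies $\Psi_0=0$.

Since $x_i$ is independent of the earlier run, the true mean tail given the arrival $(\lambda,a)$ is $h(\lambda)_a$. For a junction, let $h_j$ be this vector for $\alpha_j$, and let $b_j=h_j-w_j$. By (1),
$$\Psi_{i-1}=1-\mathbb E\|h_1\|^2+\kappa\,\mathbb E\|b_1\|^2.$$

The next label depends on the past only through the arrival. Together with Condition 1, this gives $h(\lambda')=\mathbb E[h_1\mid\lambda']=\mathbb E[\bar h\mid\lambda']$. With $\Delta=\mathbb E\|\bar h-h(\lambda')\|^2$, it follows that
$$\mathbb E\|h(\lambda')\|^2=\mathbb E\|\bar h\|^2-\Delta,\qquad \mathbb E\|b(\lambda')\|^2=\mathbb E\|\bar h-z'\|^2-\Delta.$$
Since $\kappa\ge1$,
$$\Psi_i\le1-\mathbb E\|\bar h\|^2+\kappa\,\mathbb E\|\bar h-z'\|^2.$$

Put $\beta=\mathbb E\|b_1-\bar b\|^2$ and $\chi=\mathbb E\langle b_1-\bar b,w_1-\bar w\rangle$, so that $|\chi|\le\sqrt{\beta v_i}$. Expanding squares and using Condition 1, we obtain
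$$\mathbb E\|h_1\|^2-\mathbb E\|\bar h\|^2=v_i+\beta+2\chi,$$
$$\mathbb E\|\bar h-z'\|^2=\mathbb E\|b_1\|^2-\beta+J_i+2\,\mathbb E\langle\bar b,\bar w-z'\rangle.$$

The last inner product is the term through which old and new biases could reinforce one another. By symmetry, $\chi=(1-1/s)\,\mathbb E\langle b_1,w_1-w_2\rangle$, and
$$\begin{aligned}
\mathbb E\langle\bar b,\bar w-z'\rangle
&=\mathbb E\langle b_1,\bar w-z'\rangle\\
&=\frac1s\,\mathbb E\langle b_1,w_1-w_2\rangle+\mathbb E\langle b_1,w_2-z'\rangle\\
&=\frac{\chi}{s-1}+\mathbb E\langle b_1,d_i(\alpha_1)\rangle .
\end{aligned}$$
Since $\|b_1\|^2\le2$ and $\kappa\le s-1$, these relations yield
$$\begin{aligned}
\Psi_i-\Psi_{i-1}&\le v_i+\kappa J_i-(\kappa-1)\beta+4\sqrt{\beta v_i}+2\kappa\sqrt{2\rho_i}\\
&\le\Big(1+\frac4{\kappa-1}\Big)v_i+\kappa J_i+3\kappa\sqrt{\rho_i}.
\end{aligned}$$

Let $y$ be the output of the machine. Twice its error equals
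$$\mathbb E\|f(x)-y\|^2=1-\mathbb E\|h(\lambda_\ell)\|^2+\mathbb E\|b(\lambda_\ell)+z(\lambda_\ell)-y\|^2\le\Psi_\ell+\frac{\kappa}{\kappa-1}\,\tau,$$
where we used $\|g+g'\|^2\le\kappa\|g\|^2+\frac{\kappa}{\kappa-1}\|g'\|^2$. Summing the increments of $\Psi$ proves the theorem. ∎

Condition 3 allows us to remove the randomness and to discard most of the labels.

*Theorem 2:* Given a flow $\pi$ and an integer $W\ge1$, one can draw a deterministic machine of width at most $W^k$ whose expected error exceeds the error of $M_\pi^{(k)}$ by at most $\ell e^{-W/q}$.

*Proof:* Retain the label at $0$. For each $i$ in increasing order, and each retained label $c$ at $p(i)$, draw $W$ independent pairs $(\lambda^j,\theta^j)$. Here $\lambda^j$ has law $\omega/q$ on the labels at $i$ with parent $c$, and $\theta^j$ is independently uniform in $[0,1]$. Retain the labels drawn. A chain has at most $k$ nonzero members, so at most $W^k$ labels are retained at any position. The ancestors of retained labels are retained.

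Send an arrival $\alpha$ with context $c$ to the first $\lambda^j$ for which
$$\theta^j\omega(\lambda^j)<\pi_i(\lambda'=\lambda^j\mid\alpha_1=\alpha).$$
If there is no such pair, or if $\alpha$ has probability zero, use $\lambda^1$. Outputs are as before.

By Condition 3, each pair passes the test with probability $1/q$, and a pair that passes has the transition law of $M_\pi^{(k)}$. The pairs used at $i$ are independent of the input and of the earlier run. Hence the two runs can be coupled so that they separate at any given position with probability at most $(1-1/q)^W\le e^{-W/q}$. ∎

## III. The Nearly Optimal Realization of $f$

We now show that a flow of small cost exists. Fix a machine $M^*$ of width $q$ with error $\mathrm{opt}_q$, and let $\sigma_i\in\{1,\dots,q\}$ be its state after $x_1\cdots x_i$. This machine is used only in the analysis.

We begin with an *ideal experiment*, in which the strings of a label need not come from the arrays. Let $\lambda_0$ be the label at $0$, with tag $\sigma_0$. For $i\ge1$ let
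$$\lambda_i=(\lambda_{p(i)},\sigma_i,T_i),$$
where $T_i$ consists of $t$ fresh independent strings. Each has the law of $x_{(p(i),i]}$ conditioned on taking $M^*$ from $\sigma_{p(i)}$ to $\sigma_i$. Put $Z_i=z(\lambda_i)$. For $a\le b$ define
$$\mu(a,b)=\mathbb E[(Z_a)_{x_{(a,b]}}\mid\lambda_a,\sigma_b],$$
$$D(a,b)=\mathbb E\|(Z_a)_{x_{(a,b]}}-\mu(a,b)\|^2=\mathbb E\|Z_a\|^2-\mathbb E\|\mu(a,b)\|^2.$$

Everything generated up to position $b$ is independent of the later letters, and $\sigma_{b'}$ is determined by $\sigma_b$ and $x_{(b,b']}$. Therefore
$$\mathbb E[\mu(a,b)_{x_{(b,b']}}\mid\lambda_a,\sigma_{b'}]=\mu(a,b')\qquad(a\le b\le b'). \tag{3}$$

Given $\lambda_{p(i)}$ and $\sigma_i$, the vector $Z_i$ is an average of $t$ independent vectors with mean $\mu(p(i),i)$. Hence
$$\nu_i:=\mathbb E\|Z_i-\mu(p(i),i)\|^2=D(p(i),i)/t. \tag{4}$$

More generally, for every $a$ in the chain of $i$,
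$$\mathbb E[Z_i\mid\lambda_a,\sigma_i]=\mu(a,i). \tag{5}$$
This is clear for $a=i$. Otherwise let $p=p(i)$. The left side equals $\mathbb E[(Z_p)_{x_{(p,i]}}\mid\lambda_a,\sigma_i]$. Conditioning first on $\lambda_a$, $\sigma_p$ and $x_{(p,i]}$ replaces $Z_p$ by $\mu(a,p)$, by induction, and then (3) applies.

The next lemma is the reason for nesting the labels. Although there are $\ell$ positions, tuples of size proportional to $kr$ make the *sum* of the sampling variances small.

*Lemma 1:* $\ \sum_{i=1}^\ell\nu_i\le2\,\mathrm{opt}_q/s$.

*Proof:* Extend the input to length $r^k$ by constant letters that change neither the state nor the output. This only adds nonnegative terms to the sum. A *block of level $j$* is an interval $(a,a+r^j]\subseteq(0,r^k]$ with $r^j$ dividing $a$. Let $E_j$ be the sum of $D$ over the blocks of level $j$. Conditional expectation minimizes squared error, so
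$$E_k=D(0,r^k)\le\mathbb E\|f(x)-M^*(x)\|^2=2\,\mathrm{opt}_q.$$

Consider a block $(a,b]$ of level $j\ge1$, divided into blocks of level $j-1$ at the points $a=a_0<a_1<\dots<a_r=b$. Put $\mu_e=\mu(a,a_e)$ and $u_e=x_{(a_{e-1},a_e]}$. By (1) and (3),
$$\delta_e:=\mathbb E\|(\mu_{e-1})_{u_e}-\mu_e\|^2=\mathbb E\|\mu_{e-1}\|^2-\mathbb E\|\mu_e\|^2.$$
Thus $D(a,a_e)=\delta_1+\dots+\delta_e\le D(a,b)$.

For $0\le e<r$ write $Z_{a_e}=\mu_e+\xi_e$. Then $\xi_0=0$. For $0<e<r$ we have $p(a_e)=a$, so (4) gives
$$\mathbb E\|\xi_e\|^2=\nu_{a_e}\le D(a,b)/t. \tag{6}$$

The vector $\mu(a_{e-1},a_e)$ is the best approximation to $(Z_{a_{e-1}})_{u_e}$ by a function of $\lambda_{a_{e-1}}$ and $\sigma_{a_e}$. The vector $\mu_e$ is such a function, since $\lambda_{a_{e-1}}$ determines $\lambda_a$. Consequently
$$D(a_{e-1},a_e)\le\mathbb E\big\|(\xi_{e-1})_{u_e}+\big((\mu_{e-1})_{u_e}-\mu_e\big)\big\|^2=\mathbb E\|\xi_{e-1}\|^2+\delta_e.$$
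The cross term vanishes because, given $\lambda_a$, $\sigma_{a_{e-1}}$ and $u_e$, the first summand has mean zero and the second is fixed.

Summing over $e$ and over the blocks gives $E_{j-1}\le(1+r/t)E_j$. Since $(1+r/t)^k\le2$, every $E_j$ is at most $4\,\mathrm{opt}_q$. Each $0<i<r^k$ is an interior division point of exactly one block, and $\nu_{r^k}=E_k/t$. By (6),
$$\sum_i\nu_i\le\frac1t\Big(E_k+(r-1)\sum_{j=1}^kE_j\Big)\le\frac{4kr\,\mathrm{opt}_q}{t}=\frac{2\,\mathrm{opt}_q}{s}.\qquad∎$$

To form an *ideal junction* at $i$, first draw $G_i=(\lambda_{p(i)},\sigma_i)$. Conditionally on $G_i$, draw $s$ copies of the arrival $(\lambda_{i-1},x_i)$ and one copy of $\lambda_i$, all independent. A copy of the arrival is generated by drawing new letters $x_{(p(i),i]}$ that lead from $\sigma_{p(i)}$ to $\sigma_i$, and then new tuples for the members of the chain of $i-1$ that exceed $p(i)$. The quantities $C$ and $\rho_i$ are defined for these junctions as before.

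*Lemma 2:* The ideal junctions satisfy $\rho_i=0$ for all $i$, and $C\le2(1+3/\kappa)\,\mathrm{opt}_q$.

*Proof:* Since $p(i)$ lies in the chain of $i-1$, equations (5) and (3) show that each $w_j$ has conditional mean $\mu(p(i),i)$ given $G_i$. So does $z'$. The arrival $\alpha_1$ determines $G_i$, and the other members of the junction are independent of $\alpha_1$ given $G_i$. Hence $d_i=0$.

Let $V_i=\mathbb E\|w_1-\mu(p(i),i)\|^2$. Conditional independence gives $v_i\le V_i$ and $J_i=V_i/s+\nu_i$. Also, by (1),
$$V_i=\mathbb E\|Z_{i-1}\|^2-\mathbb E\|\mu(p(i),i)\|^2=\mathbb E\|Z_{i-1}\|^2-\mathbb E\|Z_i\|^2+\nu_i.$$
With $\nu=\sum_{i\le\ell}\nu_i$, this telescopes to $\sum_iV_i=1-\mathbb E\|Z_\ell\|^2+\nu$.

By (5), $\mathbb E[Z_\ell\mid\sigma_\ell]=\mathbb E[f(x)\mid\sigma_\ell]$. Therefore
$$\tau\le\mathbb E\|Z_\ell-M^*(x)\|^2=\mathbb E\|Z_\ell\|^2+1-2(1-\mathrm{opt}_q).$$
It follows that $\tau+\sum_iV_i\le2\,\mathrm{opt}_q+\nu$, and so
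$$C\le(1+\kappa/s)(2\,\mathrm{opt}_q+\nu)+\kappa\nu.$$
Lemma 1 and $s=\kappa^2$ finish the proof. ∎

*Lemma 3:* Let all entries of all arrays be independent, those of $A_i$ having the law of $x_{(p(i),i]}$. Put $R=(s+3)kt$ and $\theta=(R^2+Rq)/m$. There is a flow $\pi^*$, depending on the arrays, such that in expectation over the arrays
$$\mathbb E\,C(\pi^*)\le2(1+3/\kappa)\,\mathrm{opt}_q+8\kappa\ell\theta,\qquad \mathbb E\,\rho_i(\pi^*)\le4\theta.$$

*Proof:* Change the ideal experiment only in the way that the strings of the tuples are drawn. To obtain a string for $T_j$, choose a uniformly random row of $A_j$. Take its first entry that leads from $\sigma_{p(j)}$ to $\sigma_j$, or its first entry if there is none. For fixed arrays, let $\pi_i^*$ be the law of the resulting junction.

Conditions 1 and 2 hold by construction. Let $\omega(c,\sigma,T)$ be the probability that this procedure produces $T$ when asked for strings leading from the tag of $c$ to $\sigma$. For each $c$ these numbers sum to $q$. An arrival determines both the parent and the tag of the next label, so Condition 3 holds.

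Extend the junction by a second conditionally independent label, with tail $z''$. As in Lemma 2, $d_i(\alpha_1)=\mathbb E[w_2-z'\mid G_i]$. Thus, for fixed arrays,
$$\rho_i=\mathbb E\langle w_1-z',\,w_2-z''\rangle.$$
The same identity holds in the ideal experiment. Each of $v_i,J_i,\rho_i,\tau$ is therefore the expectation of a function of an extended junction that is bounded by $2$ in absolute value.

Now let the arrays be random. An extended junction requires at most $R$ strings for its tuples. The letters and states in all its copies are independent of the arrays and of the row choices. Two draws select the same row of the same array with probability at most $R^2/m$.

Suppose that this does not happen. Then the draws use independent rows. For each draw, the pair $(\sigma_{p(j)},\sigma_j)$ has the law that it has in a run of $M^*$. If $P_\sigma$ is the probability of reaching $\sigma$ from a given $\sigma_{p(j)}$, the draw finds no suitable entry with probability
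$$\sum_\sigma P_\sigma(1-P_\sigma)^m\le q/m.$$
When a suitable entry exists, the first one has exactly the ideal conditional law.

Replacing the failed draws by fresh ideal ones couples the two extended junctions, with disagreement probability at most $\theta$. Each of the four expectations changes by at most $4\theta$. The claim follows from Lemma 2, since $1+\ell+\kappa\ell\le2\kappa\ell$. ∎

It remains to estimate costs from a sample. Let $U_0$ contain only the empty string, and let $U_i=U_{p(i)}A_i$ be the set of concatenations. Put $P_i=U_i\cup U_{i-1}X$. By (2), every tail in a junction at $i$ is an average of tails $f_u$ with $u\in P_i$. Also $|P_i|\le(1+|X|)m^{2k}$. Set
$$\delta=\frac{\varepsilon}{200\kappa\ell},\qquad \zeta=\frac{\delta^4}{|Y|},\qquad m=\Big\lceil\frac{R^2+Rq}{\zeta}\Big\rceil .$$

*Algorithm 1:*

1) Draw the arrays as in Lemma 3.

2) For each $i$, draw a list $B_i$ of independent copies of $x_{(i,\ell]}$. Make the lists long enough that, with probability at least $1-\delta$, averaging over $B_i$ estimates $\langle f_u,f_{u'}\rangle$ within $\zeta/4$ for all $i$ and all $u,u'\in P_i$. By Hoeffding's inequality, length $n^{O(1)}$ suffices.

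3) Obtain the values of $f$ on $\bigcup_iP_iB_i$.

4) Let $\hat C$ be $C$ with all inner products estimated on the lists. For a function $g$ of the suffix after $i$, let $|g|$ be the average of $\|g(v)\|_1$ over $v\in B_i$. Find a flow minimizing
$$\Phi(\pi)=\hat C(\pi)+\frac{3\kappa}{\delta}\sum_{i=1}^\ell\mathbb E_{\pi_i}|d_i(\alpha_1)|.$$

5) Apply Theorem 2 with $W=\lceil q\ln(8\ell/\varepsilon)\rceil$.

Step 4 is a linear program, because $\hat C(\pi)$ and the vectors $\pi_i(\alpha_1=\alpha)\,d_i(\alpha)$ are linear in $\pi$. It is feasible by Lemma 3. The tails of the final labels are known exactly, so the outputs can be computed.

*Theorem 3:* For every $f$ and every distribution with independent letters, Algorithm 1 returns a deterministic machine of width at most $\lceil q\ln(8\ell/\varepsilon)\rceil^k$ and expected error at most $(1+\gamma)\,\mathrm{opt}_q+\varepsilon/4$. It reads $f$ on $n^{O(k)}$ strings chosen independently of $f$, and takes time $n^{O(k^2r/\gamma^4)}$.

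*Proof:* We have $m=n^{O(1)}$, which gives the size of the sample. There are at most $(|X|(qm^{2t})^k)^{s+1}=n^{O(kts)}$ junctions at each position. Since $kts=O(k^2r/\gamma^4)$, this gives the running time.

Suppose that the estimates of step 2 are accurate. If $g$ is a difference of two averages of tails $f_u$ with $u\in P_i$, its estimated squared norm is within $\zeta$ of $\|g\|^2$. Its coordinates lie in $[-1,1]$. Using this fact and the Cauchy–Schwarz inequality,
$$\|g\|^2\le|g|+\zeta,\qquad |g|\le\sqrt{|Y|(\|g\|^2+\zeta)}. \tag{7}$$
Also $|C-\hat C|\le2\kappa\ell\zeta$ for every flow.

Put $K=1+4/(\kappa-1)\le2$, and let $\pi$ be the minimizing flow. Theorem 1, the first part of (7), and the inequality $\sqrt\rho\le\delta+\rho/\delta$ give
$$2\Pr[M_\pi^{(k)}(x)\ne f(x)]\le K\,\Phi(\pi)+10\kappa\ell\delta.$$
By minimality and the second part of (7),
$$\Phi(\pi)\le\Phi(\pi^*)\le C(\pi^*)+2\kappa\ell\zeta+\frac{3\kappa}{\delta}\sum_i\sqrt{|Y|(\rho_i(\pi^*)+\zeta)}.$$
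The right side is nonnegative and depends only on the arrays. Since $\theta\le\zeta$, Lemma 3 and Jensen's inequality bound its expectation by
$$2(1+3/\kappa)\,\mathrm{opt}_q+19\kappa\ell\delta.$$

The estimates fail with probability at most $\delta$. Hence the expected error of $M_\pi^{(k)}$ is at most
$$K(1+3/\kappa)\,\mathrm{opt}_q+25\kappa\ell\delta\le(1+\gamma)\,\mathrm{opt}_q+\varepsilon/8,$$
because $K(1+3/\kappa)\le1+9/\kappa$ for $\kappa\ge12$. Step 5 adds at most $\varepsilon/8$. ∎

*Algorithm 2:* Run Algorithm 1 independently $\lceil15/\varepsilon\rceil$ times. Test the machines on $O(\varepsilon^{-2}\log(2/\varepsilon))$ fresh random inputs, and return one with the fewest mistakes.

*Theorem 4:* For every $f$ and every distribution with independent letters, Algorithm 2 returns a deterministic machine of width at most $\lceil q\ln(8\ell/\varepsilon)\rceil^k$. With probability at least $9/10$, its error is at most
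$$(1+\gamma)\,\mathrm{opt}_q+\varepsilon.$$
The sample consists of $n^{O(k)}$ strings chosen independently of $f$, and the time is $n^{O(k^2\ell^{1/k}/\gamma^4)}$.

*Proof:* Let $e\le1$ be the expected error of one run. By Markov's inequality, a run has error at most $e+\varepsilon/4$ with probability at least $\varepsilon/5$. Some run does so with probability at least $19/20$. With probability at least $19/20$, the test estimates all the errors within $\varepsilon/4$. When both events occur, the selected machine has error at most $e+3\varepsilon/4$. Now apply Theorem 3. ∎

*Corollary 1:* In the setting of Theorem 4, the choice $k=\lceil\log_2\ell\rceil$ gives time $n^{O(\log^2\ell/\gamma^4)}$. The machine, including its position counter, can be realized with $O((\log q+\log\log(8\ell/\varepsilon))\log\ell)$ bits of state. For fixed $k$ and $\gamma$, it has polynomially many states and is found in time $n^{O(\ell^{1/k})}$.

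*Proof:* The first choice gives $r=2$. In both cases there are at most $\ell W^k+1$ states. ∎

## IV. Applications

We first consider a complete table of a behavior. The problem is then to compress the table while changing as few entries as possible. Here the additive error can be removed, and the increase in width is only logarithmic.

*Corollary 2:* Fix $\gamma$. Given the table of $f$ on all $N=|X|^\ell$ strings, where $|X|\ge2$, and given $q\le N$, a randomized algorithm finds a machine of width $O(q\log N)$ in time $N^{O(\log N)}$. With probability at least $9/10$, this machine errs on at most $1+\gamma$ times as many strings as the best machine of width $q$.

*Proof:* Delete unused outputs, so that $|Y|\le N$. Apply Theorem 4 to the uniform distribution with $k=1$, with $\gamma/2$ in place of $\gamma$, and with $\varepsilon=\gamma/(2N)$. If $\mathrm{opt}_q\ge1/N$, the additive term is at most $\gamma\,\mathrm{opt}_q/2$. Otherwise $\mathrm{opt}_q=0$, and an error smaller than $1/N$ is zero. ∎

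The letters need not be independent. A *deterministic source* is a deterministic automaton in which each state carries a distribution for the next letter. Markov chains of finite order are examples.

*Corollary 3:* Theorem 4 holds for inputs from a known deterministic source with $g$ states, with $n$ replaced by $g^2n$ and with width at most $g\lceil gq\ln(8\ell/\varepsilon)\rceil^k$.

*Proof:* Cut $[0,1]$ at the cumulative letter probabilities of all the source states. This gives at most $g|X|$ intervals, which we treat as independent letters with probabilities equal to their lengths. A source state and an interval determine a letter of $X$. Thus $f$ induces a function on strings of intervals, and a machine of width $q$ induces one of width $gq$ with the same error. Run Algorithm 1 on the induced function.

To convert the result back, keep track of the source state. For each position, source state and letter, draw once an interval conditioned on producing that letter, and use its transition. On a random input the intervals used have the correct joint law with the input, so the expected error is unchanged. Repeat and test as in Algorithm 2. ∎

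The inputs may also have different lengths, as they do in [4].

*Corollary 4:* Let $f$ be defined on all strings of length at most $\ell$. Draw the length from a known distribution, and then draw independent letters from a known distribution. Let $\eta$ be the least error of an ordinary $q$-state machine with outputs on its states. Within the sample and time bounds of Theorem 4, with $q+|Y|$ in place of $q$, one can find such a machine with at most
$$1+\ell\,\lceil(q+|Y|)\ln(8\ell/\varepsilon)\rceil^k$$
states. With probability at least $9/10$, its error is at most $(1+\gamma)\eta+\varepsilon$.

*Proof:* Add an end marker to $X$. Independently at each position $i\le\ell$, place the marker with the probability that the length is $i-1$ given that it is at least $i-1$. Otherwise place a random letter. Apply $f$ to the prefix before the first marker, or to the whole string if there is none. A $q$-state machine gives a machine of width $q+|Y|$ for this problem with the same error. Run Algorithm 1.

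For each $i<\ell$, draw once a string $x_{(i+1,\ell]}$. Assign to each state at $i$ the output obtained by reading the marker followed by this string. Then delete the marker transitions. The expected error is unchanged, and we repeat and test as before. ∎

Finally, the dependence on the accuracy cannot in general be made polynomial, even for strings of length two. We use Zuckerman's theorem [15] that, for every $c>0$, approximating the chromatic number of an $N$-vertex graph within a factor $N^{1-c}$ is NP-hard.

*Theorem 5:* Let $\ell=2$, let the letters be uniform, and let the alphabet be part of the input. Suppose that, for some constant $c\ge1$, a randomized algorithm with access to $f$ runs in time $n^{O(1)}$ and, with probability $9/10$, returns a machine of width at most $(q\log n)^c$ and error at most $(1+\gamma)\,\mathrm{opt}_q+\varepsilon$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.

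*Proof:* Take a graph with vertex set $V$ of size $N$ and chromatic number $q\ge2$. Let $X=V\times\{0,1\}^h$, where $N^7\le2^h<2N^7$. Define $f((u,a),(v,b))$ to be $1$ if $u=v$, to be $0$ if $uv$ is an edge, and to be $a\cdot b\bmod2$ otherwise. Call the pairs $(u,v)$ of the last kind *free*, and let $\phi$ be their fraction among all pairs.

For fixed $u$, a machine of width at most $N$ partitions the strings $a$ into at most $N$ classes $Q$, according to the state reached. On any free pair, the absolute correlation of its signed output with $(-1)^{a\cdot b}$ is at most
$$2^{-h}\sum_Q\mathbb E_b\Big|\sum_{a\in Q}(-1)^{a\cdot b}\Big|\le2^{-h}\sum_Q\sqrt{|Q|}\le N^{-3}.$$
Its error is therefore within $N^{-3}$ of $\phi/2+e$, where $e$ is the contribution of the pairs that are not free.

A machine that stores the color of $u$ in an optimal coloring, and compares it with the color of $v$, has width $q$ and $e=0$. Run the assumed algorithm with $\gamma=\varepsilon=N^{-3}$. If it succeeds and its machine has width at most $N$, that machine has $e\le4N^{-3}$.

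Draw $b$, and a string $a_u$ for each vertex, independently and uniformly. With probability at least $1-4/N$, the machine is correct on $((u,a_u),(v,b))$ for every pair that is not free. Color $u$ by the state reached on $(u,a_u)$. Adjacent vertices $u,u'$ receive different colors, because the continuation $(u,b)$ separates their states.

Trying every $q$, and keeping the trivial coloring as an alternative, we obtain a proper coloring with at most
$$\min\{N,\ (q\cdot O(\log N))^c\}\le q\cdot O(N^{1-1/c}\log N)$$
colors. The conclusion follows from [15]. ∎

## V. Discussion and Summary

For independent letters or a known deterministic source, the exchange of accuracy for simplicity proposed in [4] can be carried out with a guarantee against every competing machine. The error is within a factor $1+\gamma$ and an additive $\varepsilon$ of the best possible at width $q$. For fixed $\gamma$, the time and the size of the machine are quasi-polynomial.

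Two facts account for this. A symmetric merge removes enough of the existing bias to pay for the bias that it introduces, so the losses at different positions add (Theorem 1). Nested averages of tails approximate the mean tails of an unknown optimal machine with small total variance (Lemma 1).

The algorithm is not practical as it stands, and the machine that it returns is larger than its competitor. We do not know whether width polynomial in $q$, $\ell$ and $1/\varepsilon$ can be attained in quasi-polynomial time. Nor do we know whether polynomial time is possible for fixed $\gamma$. Theorem 5 excludes neither.
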